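# A SHORT PROOF OF THE CONVERGENCE OF METROPOLIS-TYPE RELAXATION AND ANNEALING WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Metropolis chain on a finite set, with an irreducible and reversible communication kernel, whose inverse temperature and energy at time $n$ are $\beta_n$ and $U+\theta_nV$. Suppose that both control sequences are positive and nondecreasing, that $\theta_n\to+\infty$, and that the increments of $\beta_n\theta_n$ are at most $\zeta/(n+\omega)$, where $\zeta h_V<1$ and $h_V$ is the critical height of the nonconstant function $V$. Under one further condition on $(\theta_n)$, Robini, Bresler and Magnin (2002) bounded the chi-square distance between the law of the chain and the current Gibbs distribution. We give a short, self-contained proof of their theorem. It dispenses with the further condition and shows that the constant in the bound can be any positive number. The point is that the Gibbs distribution moves by only $o(1/n)$ at step $n$, so that one crude contraction estimate can replace the explicit eigenvalue bounds of the original proof.

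*AMS subject classification:* primary 60J10; secondary 65C05. *Keywords:* Metropolis dynamics, simulated annealing, constraints, critical height, chi-square distance.

## 1 Introduction

Let $U$ and $V$ be real-valued functions on a finite set $\Omega$, with $V$ nonconstant, and put $\Delta_U:=\max U-\min U$. The minimizers of $V$ form the feasible set $\widetilde\Omega$. Given a strictly positive probability $\mu$ on $\Omega$, two tasks are of interest.

**Problem 1 (sampling).** For a given $\beta_0>0$, simulate the probability $\pi_{\beta_0,\infty}$ on $\widetilde\Omega$ that is proportional to $\mu e^{-\beta_0U}$.

**Problem 2 (optimization).** Find the set $\widetilde\Omega_{\min}$ of minimizers of $U$ on $\widetilde\Omega$.

Both can be approached by penalizing infeasible states more and more heavily. Fix an irreducible, $\mu$-reversible Markov kernel $q$ on $\Omega$ and two control sequences $(\beta_n)_{n\geqslant1}$ and $(\theta_n)_{n\geqslant1}$. Set $H_n:=\beta_n(U+\theta_nV)$, and let $P_n$ be the transition matrix with off-diagonal entries

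$$P_n(x,y)=q(x,y)\exp\big(-(H_n(y)-H_n(x))^+\big),\qquad x\neq y. \tag{1.1}$$

It is reversible with respect to the Gibbs distribution

$$\pi_n(x)=Z_n^{-1}\mu(x)e^{-H_n(x)},\qquad Z_n:=\sum_{z\in\Omega}\mu(z)e^{-H_n(z)}.$$

Starting from an arbitrary law $\nu_0$, the chain has law $\nu_n=\nu_{n-1}P_n$ at time $n$. Its distance from equilibrium is measured by

$$\xi_n:=\Big(\sum_{x\in\Omega}\frac{(\nu_n(x)-\pi_n(x))^2}{\pi_n(x)}\Big)^{1/2}. \tag{1.2}$$

By the Cauchy–Schwarz inequality, $\|\nu_n-\pi_n\|_{\rm Var}:=\frac12\sum_x|\nu_n(x)-\pi_n(x)|\leqslant\frac12\xi_n$.

A path is a sequence of distinct states $x_0,\dots,x_L$, with $L\geqslant0$, such that $q(x_{i-1},x_i)>0$ for each $i$. Let $V(x,y)$ be the smallest value of $\max_iV(x_i)$ over the paths from $x$ to $y$. The critical height of $V$ is

$$h_V:=\max_{x,y\in\Omega}\{V(x,y)-V(x)-V(y)\}+\min V\ \geqslant\ 0. \tag{1.3}$$

The hypotheses on the control sequences are the following:

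**(H.1)** $(\beta_n)$ and $(\theta_n)$ are strictly positive and nondecreasing;

**(H.2)** $\theta_n\to+\infty$;

**(H.3)** $\beta_n\theta_n-\beta_{n-1}\theta_{n-1}\leqslant\zeta(n+\omega)^{-1}$ for all $n\geqslant2$, where $\omega>-1$, $\zeta>0$ and $\zeta h_V<1$.

Diverging penalties were studied by Geman and Geman (1987) for the Gibbs sampler, and by Yao (2000) for Metropolis chains under a more restrictive condition on $\zeta$. Robini, Bresler and Magnin (2002) reached the threshold $h_V^{-1}$, the analogue of the one found by Holley and Stroock (1988) and Chiang and Chow (1988) without constraints. Their main result, Theorem 4.1 of their paper, assumes (H.1)–(H.3), which are their (A.3)–(A.5). It also assumes that $\theta_n/\ln(n+\omega)$ eventually decreases and that $U+\theta V$ is nonconstant for every $\theta\geqslant0$. The conclusion is that, for every $C>C_0$,

$$\xi_n\leqslant C\,(n+\omega)^{\zeta(2\Delta_U\theta_n^{-1}+h_V)-1}\qquad\text{for all large }n. \tag{1.4}$$

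Here $C_0=\zeta(\max V-\min V)\,\tau^{-1}(1+\omega)^{-\zeta h_V}e^{\beta_1\theta_1h_V}>0$, where $\tau>0$ depends on $q$, on $\mu$, and on the lengths and congestion of certain families of paths.

Time-dependent energies also appear in Frigerio and Grillo (1993), Löwe (1996), Del Moral and Miclo (1999) and Robini and Reissman (2013). Gripon *et al.* (2020) treat a model with a diverging coupling parameter and piecewise constant controls. Moumeni (2024) applies Poincaré inequalities to chains with nondecreasing invariant measures. We know of no proof of (1.4) other than the original one.

That proof extends the bounds of Ingrassia (1994) on the second largest and the smallest eigenvalue, starting from the inequalities of Diaconis and Stroock (1991). It then follows the admissible paths of the landscape $U+\theta V$ as $\theta$ grows, and compares the two eigenvalue bounds. Finally, it solves a recursion for $\xi_n$ by interpolating the controls and estimating an integral.

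We prove (1.4) for *every* $C>0$, with $\Delta_U$ in place of $2\Delta_U$, under (H.1)–(H.3) alone. Three observations shorten the argument.

1. The distribution $\pi_n$ concentrates on $\widetilde\Omega$, where $V$ is constant. As a result, the distance from $\pi_{n-1}$ to $\pi_n$ is $o(1/n)$, whereas the original proof uses an $O(1/n)$ bound. No constant then needs to be tracked.
2. Once constants are immaterial, the contraction property of $P_n$ follows by joining each state to a single root with a walk of even length. These walks do not depend on $n$, and negative eigenvalues need no separate treatment.
3. After rescaling, the recursion for $\xi_n$ bounds each term by a convex combination of its predecessor and an arbitrarily small number, so it can be iterated directly.

The tools are classical, and we prove each in the form needed. The one-step inequality (2.1) and the pointwise bound on $\pi_{n-1}/\pi_n$ follow Robini *et al.* (2002). Paths of least elevation come from Holley and Stroock (1988). Identity (3.5) is a form of the identity of Mihail (1989) used by Fill (1991). Controlling periodicity through the parity of paths goes back at least to Diaconis and Stroock (1991); see Jerison (2013, Section 1.3) for a survey. That concentration brings successive Gibbs distributions close together is familiar in annealing; see, e.g., Gripon *et al.* (2020, Section 3). The treatment of the recursion is of the kind used in stochastic approximation since Chung (1954).

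Section 2 gives a convergence criterion for general reversible transitions. Section 3 proves the contraction estimate it requires. Section 4 checks its remaining hypotheses, concludes the proof, and recovers the convergence rates for Problems 1 and 2.

## 2 A general result

In this section, $(P_n)_{n\geqslant1}$ is any sequence of transition matrices on $\Omega$ such that $P_n$ is reversible with respect to a strictly positive probability $\pi_n$. We define $\nu_n$ and $\xi_n$ as above and write $\|\phi\|_n^2:=\sum_x\pi_n(x)\phi(x)^2$. Recall that $\|\phi-t\|_n$ is minimized over constants $t$ by the $\pi_n$-mean of $\phi$. For $n\geqslant2$, put

$$g_n:=\frac{\pi_{n-1}}{\pi_n},\qquad a_n:=\max_{x\in\Omega}g_n(x)^{1/2},\qquad b_n:=\|g_n-1\|_n .$$

**Proposition 2.1** *Let $c\in(0,1)$, and let $(r_n)$ be a nondecreasing sequence in $[1,+\infty)$. Suppose that*

(i) *for all large $n$, $\|P_n\phi\|_n\leqslant(1-c/r_n)\|\phi\|_n$ for every $\phi$ with $\pi_n$-mean zero;*

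(ii) *$a_n=1+O(1/n)$, $b_n=o(1/n)$ and $r_n=o(n)$.*

*Then $\sup_{\nu_0}\xi_n=o(r_n/n)$.*

*Proof.* Let $f_n:=\nu_n/\pi_n-1$, so that $\xi_n=\|f_n\|_n$. Reversibility gives $f_n=P_n\phi$, where

$$\phi:=\nu_{n-1}/\pi_n-1=g_nf_{n-1}+(g_n-1)$$

has $\pi_n$-mean zero. Moreover, $\|g_nf_{n-1}\|_n^2=\sum_x\pi_{n-1}(x)g_n(x)f_{n-1}(x)^2\leqslant a_n^2\xi_{n-1}^2$. Hence, by (i), for large $n$,

$$\xi_n\leqslant(1-c/r_n)(a_n\xi_{n-1}+b_n). \tag{2.1}$$

Set $u_n:=n\xi_n/r_n$. Since $r_{n-1}\leqslant r_n$, it follows that

$$u_n\leqslant\Big(1-\frac c{r_n}\Big)\frac{n\,a_n}{n-1}\,u_{n-1}+\frac{n\,b_n}{r_n}.$$

By (ii), $na_n/(n-1)=1+o(1/r_n)$ and $nb_n\to0$. Let $\gamma_n:=c/(2r_n)$ and fix $\varepsilon>0$. There is then an $N$, independent of $\nu_0$, such that

$$u_n\leqslant(1-\gamma_n)u_{n-1}+\gamma_n\varepsilon\qquad\text{for all }n>N.$$

Subtracting $\varepsilon$ and iterating, we get

$$u_n\leqslant\varepsilon+u_N\prod_{k=N+1}^n(1-\gamma_k).$$

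The product tends to zero, because $r_k=o(k)$ implies $\sum_k\gamma_k=+\infty$. Also, $u_N$ is bounded uniformly in $\nu_0$, because $\xi_N^2\leqslant1/\min\pi_N$. Thus $\limsup_n\sup_{\nu_0}u_n\leqslant\varepsilon$ for every $\varepsilon>0$. □

## 3 A geometric bound for Metropolis chains

### 3.1 Preliminaries

We return to the matrices (1.1) and assume (H.1) and (H.2). Adding constants to $U$ and $V$ changes none of $P_n$, $\pi_n$, $\Delta_U$ and $h_V$, so from now on we take $\min U=\min V=0$. The relevant time scale is

$$r_n:=\exp\big(\beta_n(\Delta_U+\theta_nh_V)\big), \tag{3.1}$$

which is nondecreasing and at least $1$. Since $\beta_n\geqslant\beta_1>0$ and $\theta_n\to+\infty$,

$$H_n(x)-H_n(z)\geqslant\beta_n\big(\theta_nV(x)-\Delta_U\big)\longrightarrow+\infty\qquad\text{for }x\notin\widetilde\Omega,\ z\in\widetilde\Omega. \tag{3.2}$$

Let $Q_n(y,z):=\pi_n(y)P_n(y,z)$. This is a symmetric probability on $\Omega\times\Omega$ with marginals $\pi_n$, and

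$$Q_n(y,z)=Z_n^{-1}\mu(y)q(y,z)\,e^{-\max\{H_n(y),H_n(z)\}}\qquad\text{for }y\neq z. \tag{3.3}$$

Let $m\in(0,1]$ be the smallest positive value of $\mu(y)q(y,z)$. As $q$ is irreducible and $\widetilde\Omega\neq\Omega$, we can fix $o\in\widetilde\Omega$ and $o'\notin\widetilde\Omega$ with $q(o,o')>0$. The state $o$ will be the root.

### 3.2 An upper bound on $\|P_n\phi\|_n$

**Proposition 3.1** *Under* (H.1) *and* (H.2)*, condition* (i) *of Proposition 2.1 holds with $r_n$ given by* (3.1) *and $c=m/(4|\Omega|^3)$.*

We first construct the walks used in the proof.

**Lemma 3.1** *Under* (H.1) *and* (H.2)*, for each $x\in\Omega$ there are states $x=x_0,x_1,\dots,x_L=o$, with $L$ even and $L\leqslant|\Omega|$, such that for all large $n$,*

$$Q_n(x_{i-1},x_i)\geqslant\frac{m\,\pi_n(x)}{2r_n},\qquad i=1,\dots,L. \tag{3.4}$$

*Proof.* Taking $y=o$ in (1.3) gives a path from $x$ to $o$ along which $V\leqslant V(x)+h_V$. It has fewer than $|\Omega|$ steps. If their number is odd, append one step from $o$ to itself. Every state $z$ of the resulting walk satisfies $H_n(z)\leqslant H_n(x)+\ln r_n$. As $\mu(x)\leqslant1$, this gives

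$$Z_n^{-1}e^{-H_n(z)}\geqslant\pi_n(x)/r_n .$$

For steps between distinct states, (3.4) now follows from (3.3).

It remains to consider the appended step. By (3.2), for large $n$ a proposed move from $o$ to $o'$ is rejected with probability at least $\frac12$. Therefore $P_n(o,o)\geqslant\frac12q(o,o')$, and

$$Q_n(o,o)\geqslant\frac m2\,Z_n^{-1}e^{-H_n(o)}\geqslant\frac{m\,\pi_n(x)}{2r_n}. \qquad\square$$

*Proof of Proposition 3.1.* Take $n$ so large that (3.4) holds for every $x$. Let $\phi$ have $\pi_n$-mean zero, and put $\psi:=P_n\phi$. Since $\sum_{y,z}Q_n(y,z)\psi(y)\phi(z)=\|\psi\|_n^2$, expanding the square gives

$$D:=\sum_{y,z\in\Omega}Q_n(y,z)\big(\phi(z)-\psi(y)\big)^2=\|\phi\|_n^2-\|\psi\|_n^2. \tag{3.5}$$

Fix $x$, and evaluate $\phi$ and $\psi$ alternately along its walk:

$$\phi(x_0),\ \psi(x_1),\ \phi(x_2),\ \dots,\ \psi(x_{L-1}),\ \phi(x_L).$$

The list starts with $\phi(x)$ and, because $L$ is even, ends with $\phi(o)$. Each summand in (3.5) is at most $D$. By (3.4) and the symmetry of $Q_n$, consecutive entries of the list therefore differ by at most $\big(2r_nD/(m\pi_n(x))\big)^{1/2}$. The triangle inequality yields

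$$\pi_n(x)\big(\phi(x)-\phi(o)\big)^2\leqslant2|\Omega|^2r_nD/m .$$

Summing over $x$, we obtain

$$\|\phi\|_n^2\leqslant\|\phi-\phi(o)\|_n^2\leqslant2|\Omega|^3r_nD/m=r_nD/(2c).$$

By (3.5), $\|\psi\|_n^2\leqslant(1-2c/r_n)\|\phi\|_n^2\leqslant(1-c/r_n)^2\|\phi\|_n^2$. □

## 4 Convergence of relaxation and annealing

### 4.1 Upper bounds on $a_n$, $b_n$ and $r_n$

**Lemma 4.1** *Under* (H.1)–(H.3)*, we have $a_n=1+O(1/n)$, $b_n=o(1/n)$ and*

$$r_n=O\big((n+\omega)^{\zeta(\Delta_U\theta_n^{-1}+h_V)}\big)=o(n). \tag{4.1}$$

*Proof.* Let $d_n:=H_n-H_{n-1}$. Since $0\leqslant\theta_n(\beta_n-\beta_{n-1})\leqslant\beta_n\theta_n-\beta_{n-1}\theta_{n-1}$, hypothesis (H.3) gives

$$0\leqslant d_n\leqslant\zeta(n+\omega)^{-1}(\theta_n^{-1}U+V).$$

In particular the functions $d_n$ are uniformly bounded. Hence there is a constant $K$ such that, for all $n\geqslant2$,

$$0\leqslant e^{d_n}-1\leqslant Kn^{-1}(\theta_n^{-1}U+V).$$

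Now $g_n=t_ne^{d_n}$ with $t_n:=Z_n/Z_{n-1}\leqslant1$, and $g_n$ has $\pi_n$-mean $1$. It follows that $1\leqslant a_n^2\leqslant\max e^{d_n}=1+O(1/n)$, and that

$$b_n\leqslant\|g_n-t_n\|_n\leqslant\|e^{d_n}-1\|_n\leqslant Kn^{-1}\big(\theta_n^{-1}\Delta_U+\|V\|_n\big).$$

The function $V$ vanishes on $\widetilde\Omega$, while $\pi_n(x)\leqslant\pi_n(x)/\pi_n(o)\to0$ for $x\notin\widetilde\Omega$ by (3.2). So $\|V\|_n\to0$, and $b_n=o(1/n)$.

Finally, summing (H.3) gives $\beta_n\theta_n\leqslant\beta_1\theta_1+\zeta\ln\big((n+\omega)/(1+\omega)\big)$. Multiplying by the bounded nonnegative factor $\Delta_U\theta_n^{-1}+h_V$ and exponentiating proves the first estimate in (4.1). The second holds because the exponent tends to $\zeta h_V<1$. □

### 4.2 Main results

**Theorem 4.1** *Let $\Omega$ be finite, $q$ irreducible and $\mu$-reversible, and $V$ nonconstant. Under* (H.1)–(H.3)*,*

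$$\sup_{\nu_0}\xi_n=o\Big(n^{-1}\exp\big(\beta_n(\Delta_U+\theta_nh_V)\big)\Big).$$

*In particular, for every $C>0$ there is an integer $M\geqslant2$, independent of $\nu_0$, such that*

$$\xi_n\leqslant C\,(n+\omega)^{\zeta(\Delta_U\theta_n^{-1}+h_V)-1}\qquad\text{for all }n\geqslant M. \tag{4.2}$$

*Proof.* Proposition 3.1 and Lemma 4.1 supply conditions (i) and (ii) of Proposition 2.1, which gives the first assertion. The second follows from (4.1). □

**Note 4.1** Since $\Delta_U\geqslant0$ and $n+\omega>1$ for $n\geqslant2$, inequality (4.2) implies (1.4) for every $C>0$, and thus for every $C>C_0$. This is the full statement of the main theorem of Robini *et al.* (2002). As in that theorem, $M$ is not explicit. Their explicit eigenvalue bounds, which hold at every temperature and have separate uses, are neither needed nor reproved here.

We close by deducing the two convergence rates that Robini *et al.* (2002) draw from their theorem. Let $E$ be a proper subset of $\Omega$ and let $z\in E$. The variation distance between $\pi_n$ and $\pi_n(\cdot\,|E)$ equals $\pi_n(\Omega\setminus E)$, which is at most $\pi_n(\Omega\setminus E)/\pi_n(z)$. Hence

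$$\|\nu_n-\pi_n(\cdot\,|E)\|_{\rm Var}\leqslant\tfrac12\xi_n+\mu(z)^{-1}\max_{x\notin E}e^{-(H_n(x)-H_n(z))}. \tag{4.3}$$

In both corollaries, $\Omega$, $q$ and $V$ are as in Theorem 4.1, and the constants satisfy $c_1>0$, $c_2\geqslant0$, $\zeta>0$ and $\zeta h_V<1$. Hypothesis (H.3) then holds with $\omega=c_1-1$.

**Corollary 4.1 (Relaxation)** *Let $\beta_n=\beta_0>0$ and $\theta_n=\zeta\beta_0^{-1}\ln(n+c_1)+c_2$. Put $\delta_{\rm r}:=\min_{\Omega\setminus\widetilde\Omega}V-\min V$. Then, uniformly in $\nu_0$,*

$$\|\nu_n-\pi_{\beta_0,\infty}\|_{\rm Var}=o\big(n^{\zeta h_V-1}\big)+O\big(n^{-\zeta\delta_{\rm r}}\big).$$

*Proof.* Apply (4.3) with $E=\widetilde\Omega$, for which $\pi_n(\cdot\,|E)=\pi_{\beta_0,\infty}$. Here $r_n=O(n^{\zeta h_V})$, so $\xi_n=o(n^{\zeta h_V-1})$. For $x\notin E$, (3.2) gives $H_n(x)-H_n(z)\geqslant\zeta\delta_{\rm r}\ln n-\beta_0\Delta_U$. □

**Corollary 4.2 (Annealing)** *Let $(\beta_n)$ and $(\theta_n)$ be positive, nondecreasing and unbounded, with $\beta_n\theta_n=\zeta\ln(n+c_1)+c_2$. Suppose that $\widetilde\Omega_{\min}\neq\widetilde\Omega$, so that $\delta_{\rm a}:=\min_{\widetilde\Omega\setminus\widetilde\Omega_{\min}}U-\min_{\widetilde\Omega}U$ is defined. Then, uniformly in $\nu_0$,*

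$$\|\nu_n-\mu(\cdot\,|\widetilde\Omega_{\min})\|_{\rm Var}=O\big(e^{-\beta_n\delta_{\rm a}}\big).$$

*Proof.* Apply (4.3) with $E=\widetilde\Omega_{\min}$, for which $\pi_n(\cdot\,|E)=\mu(\cdot\,|E)$. For large $n$, every $x\notin E$ satisfies $H_n(x)-H_n(z)\geqslant\beta_n\delta_{\rm a}$. This follows from the definition of $\delta_{\rm a}$ if $x\in\widetilde\Omega$, and from (3.2) otherwise. By (4.2), $\xi_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$. Since $\beta_n=o(\ln n)$, this is $o(e^{-\beta_n\delta_{\rm a}})$. □

## References

Chiang, T.-S. and Chow, Y. (1988). On the convergence rate of annealing processes. *SIAM J. Control Optim.*, **26**(6), 1455–1470.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.*, **25**(3), 463–483.

Del Moral, P. and Miclo, L. (1999). On the convergence and applications of generalized simulated annealing. *SIAM J. Control Optim.*, **37**(4), 1222–1250.

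Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, **1**(1), 36–61.

Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.*, **1**(1), 62–87.

Frigerio, A. and Grillo, G. (1993). Simulated annealing with time-dependent energy function. *Math. Z.*, **213**, 97–116.

Geman, D. and Geman, S. (1987). Relaxation and annealing with constraints. Complex Systems Tech. Rep. 35, Division Appl. Math., Brown Univ.

Gripon, V., Löwe, M., and Vermet, F. (2020). Some remarks on replicated simulated annealing. arXiv:2009.14702.

Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Commun. Math. Phys.*, **115**, 553–569.

Ingrassia, S. (1994). On the rate of convergence of the Metropolis algorithm and Gibbs sampler by geometric bounds. *Ann. Appl. Probab.*, **4**(2), 347–389.

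Jerison, D. (2013). General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021.

Löwe, M. (1996). Simulated annealing with time-dependent energy function via Sobolev inequalities. *Stochastic Process. Appl.*, **63**(2), 221–233.

Mihail, M. (1989). Conductance and convergence of Markov chains: a combinatorial treatment of expanders. In *Proc. 30th IEEE Symp. Foundations of Computer Science*, pages 526–531.

Moumeni, N. (2024). Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities. arXiv:2404.11432.

Robini, M. C., Bresler, Y., and Magnin, I. E. (2002). On the convergence of Metropolis-type relaxation and annealing with constraints. *Probab. Engrg. Inform. Sci.*, **16**(4), 427–452.

Robini, M. C. and Reissman, P.-J. (2013). From simulated annealing to stochastic continuation: a new trend in combinatorial optimization. *J. Global Optim.*, **56**(1), 185–215.

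Yao, J. (2000). On constrained simulation and optimization by Metropolis chains. *Statist. Probab. Lett.*, **46**, 187–193.
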